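# Curved Boundaries Are Hard to Explain: A Complexity Dichotomy for Individual Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generalized Additive Model (GAM) with a few features and smooth components is among the most transparent nonlinear classifiers. Known hardness results for explaining GAMs say nothing about such a model, because they encode a hard instance in the model itself. We fix the model and ask which *individual* models are hard to explain on inputs with $q$ bits per feature. We prove that (i) for every spline GAM, completion counts and SHAP values are computable in polynomial time if the decision boundary is polyhedral, and are #P-complete otherwise; (ii) the dichotomy extends to all regular semialgebraic classifiers, giving a converse to Barvinok's theorem on counting lattice points; (iii) the hardness for spline GAMs vanishes over continuous inputs; and (iv) the nearest-counterfactual problem is NP-complete for the single model $\mathrm{step}(1-x_1^2-x_2^2)$. The hardness results follow from one geometric fact: every curved arc contains, at a location computable in polynomial time, the lattice pattern of any prescribed quadratic congruence. The same fact shows that searching an interval for hard-to-round arguments, the search behind the Table Maker's Dilemma, is NP-hard for each of the functions $\exp$, $\log$ and $\sin$.

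## 1 Introduction

A GAM predicts by adding one univariate function per feature [1]. Since each function can be plotted, GAMs are a standard choice when predictions must be understood.

Bassan, Moshkovitz and Katz [2] asked whether this transparency makes explanations easy to compute. They identified the input domain and the component type as the main factors, and ranked splines as the most tractable components. For classifiers, they found completion counts and SHAP values to be #P-hard in every setting. That hardness is inherited from linear classifiers with many features [3, 4], so it cannot distinguish between components or domains.

A practitioner, however, trains one model and then explains its predictions. A reduction that stores a knapsack instance in the weights does not tell us whether *that* model is hard to explain. One might expect a fixed model with two features and quadratic components to be harmless, as it has no room to store anything.

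**Our contributions.** We show that this expectation is wrong, and determine exactly which spline GAMs are hard. We work in the general discrete domain of [2], where each feature ranges over the $q$-bit numbers in an interval. Our reductions store the hard instance in a *location* on the decision boundary and never change the model.

**Key insights.**

- **Curvature decides the complexity.** A fixed spline GAM with a polyhedral boundary is tractable. A single curved piece of boundary, however short or nearly straight, makes it #P-hard.
- **Splines can be the hardest components.** With a bounded number of features, boosted trees and ReLU networks of bounded depth are tractable, while quadratic components are not.
- **Discretization can create hardness.** A fixed spline GAM is tractable over small enumerable domains and over continuous ones. The hard case lies between them.
- **The phenomenon is not specific to learning.** It applies to lattice points under a circular arc, to partial sums in the divisor problem, and to the rounding of elementary functions.

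Section 6 outlines the proofs, and the appendix gives them in full.

## 2 Preliminaries

**Complexity classes.** We use many-one reductions for NP and coNP. A function is #P-hard if #P reduces to it by polynomial-time Turing reductions, and #P-complete if it is also computable in polynomial time with a #P oracle. ETH is the Exponential Time Hypothesis [5]. A real function is *efficiently computable* if its value at a rational point can be approximated within $2^{-p}$ in time polynomial in $p$ and the size of the point.

We rely on **Barvinok's theorem** [6]: in every fixed dimension, the integer points of a rational polytope given by inequalities can be counted in polynomial time.

**Setting.** A model is a function $f:\Omega\to\{0,1\}$ on a closed box $\Omega\subset\mathbb R^n$ with integer corners. Unless stated otherwise, **the model is fixed and is not part of the input**. Implicit constants may depend on it.

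**Additive models.** A GAM has the form $f=\mathrm{step}(g)$ with $g(x)=\sum_i g_i(x_i)$, where $\mathrm{step}(y)=1$ exactly when $y\ge0$. Coefficients and the intercept are absorbed into the $g_i$. In a *Smooth GAM*, the range of each feature is partitioned into finitely many nondegenerate intervals with rational endpoints, and $g_i$ is a rational polynomial on each of these pieces. We allow any degree and do not require continuity. In an *Explainable Boosting Machine* (EBM) each $g_i$ is a tree ensemble, and in a *Neural Additive Model* (NAM) it is a neural network.

## 3 Dimensions of the Analysis

### 3.1 The input domain

A *general discrete domain* is a product of sets $\mathcal X_i=[l_i,h_i]\cap2^{-q_i}\mathbb Z$ inside $\Omega$. The endpoints are written with $q_i$ fractional bits, and we put $q=\max_i q_i$. A *continuous domain* is a product of the intervals themselves. The domain is part of the input and carries the uniform distribution.

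### 3.2 The shape of the model

A model is *polyhedral* if $f^{-1}(1)$ is a finite Boolean combination of halfspaces with real algebraic coefficients.

**Definition 1.** A *curved arc* is an efficiently computable $C^3$ function $\varphi:I\to\mathbb R$ on a nondegenerate compact interval, with $\varphi''\ne0$ throughout. A model is *curved* if, after all but two features are fixed to dyadic rationals, the remaining plane contains a rectangle $I\times I'$ with the following property. There is a curved arc $\varphi:I\to\operatorname{int}I'$ such that, within the rectangle, $f$ takes one label below the graph of $\varphi$ and the other label above it.

No model is both polyhedral and curved, since a curved arc meets each line at most twice. For Smooth GAMs, curvature can be read from the components.

**Definition 2.** A *bend* of a Smooth GAM is a point $b$ with $g(b)=0$, together with two features $i\ne j$, such that $b_i,b_j$ are interior to their pieces, $g_i'(b_i)g_j'(b_j)\neq0$, and
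$$\frac{g_i''(b_i)}{g_i'(b_i)^2}+\frac{g_j''(b_j)}{g_j'(b_j)^2}\neq0 .$$

For example, $\mathrm{step}(x_2-x_1^2)$ has a bend, whereas $\mathrm{step}(x_2^2-2x_1^2)$ has none.

We also allow interactions. A model is *regular semialgebraic* if $f^{-1}(1)$ is a Boolean combination of rational polynomial inequalities and equals the closure of its interior.

### 3.3 The explanation type

For an instance $x$ and $S\subseteq[n]$, let $V(S)=\mathbb E_z[f(x_S;z_{\bar S})]$. The first three queries below are those of [2], and the fourth is the counterfactual query of [7] with Euclidean distance. Each also receives the domain.

> **CC (Count Completions).** Given $x$ and $S$, output $\Pr_z[f(x_S;z_{\bar S})=f(x)]$.
>
> **SHAP.** Given $x$ and $i$, output $\mathrm{Sh}_i(x)=\sum_{S\not\ni i}\frac{|S|!\,(n-|S|-1)!}{n!}\big(V(S\cup\{i\})-V(S)\big)$.
>
> **FR (Feature Redundancy).** Given $i$, decide whether changing only feature $i$ never changes the label.
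>
> **NC (Nearest Counterfactual).** Given $x$ and a rational $d$, decide whether some $z$ in the domain has $f(z)\ne f(x)$ and $\|z-x\|_2^2\le d$.

## 4 Main Complexity Results

**Theorem 1.** *For every curved model, CC and SHAP over general discrete domains are #P-hard, even when all features have the same precision $q$. Under ETH they cannot be computed in time $2^{o(\sqrt q)}$.*

The model need not be algebraic. The theorem applies, for instance, to any tanh NAM or Gaussian-kernel classifier with rational parameters whose boundary is curved somewhere (Lemma 1).

**Theorem 2 (Dichotomy).** *Every Smooth GAM and every regular semialgebraic model is either polyhedral or curved. Over general discrete domains:*

1. *if it is polyhedral, then CC, SHAP and FR are in PTIME;*
2. *if it is curved, then CC and SHAP are #P-complete.*

*A Smooth GAM is curved if and only if it has a bend.*

Geometrically, Theorem 2 is a converse to Barvinok's theorem. Unless FP = #P, finite unions of polytopes are the only regular semialgebraic bodies whose dyadic grid points in a given box can be counted in polynomial time.

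**Table 1.** Complexity of explaining one fixed model.

| Model | Continuous: CC, SHAP to $p$ bits | Discrete: CC, SHAP | Discrete: FR |
|---|---|---|---|
| EBM or ReLU NAM | **PTIME** | **PTIME** | **PTIME** |
| Smooth GAM, no bend | **PTIME** | **PTIME** | **PTIME** |
| Smooth GAM with a bend | **PTIME** | #P-complete | **PTIME** if $n=2$; coNP-complete under Theorem 5(a) |

For some models, even the freedom to choose a box is unnecessary.

**Corollary 1.** *For $\mathrm{step}(x_3-x_2-x_1^2)$ on the full $q$-bit grid of $[0,1]^3$, CC with $S=\{3\}$ and SHAP with $i=3$ are #P-hard. The only input is the $q$-bit instance $x$.*

## 5 The Interpretability Hierarchy Revisited

### 5.1 With few features, splines are harder than trees and shallow networks

**Theorem 3.** *Fix $n\ge2$ and a depth bound, and let the model be part of the input. Over general discrete domains, CC, SHAP and FR are in PTIME for EBMs and bounded-depth ReLU NAMs with $n$ features. For Smooth GAMs of degree two with $n$ features, CC and SHAP are #P-hard.*

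In this regime, the ordering of component types proposed in [2] is reversed. The positive part also conflicts with the one-feature hardness proof for EBMs in [2, Proposition 5]. That reduction treats the test $x\ge2^j$ as reading bit $j$ of $x$, which it does not do. A univariate tree ensemble is constant between consecutive split thresholds, so its values can be enumerated.

### 5.2 Continuous inputs are easier than discrete ones

**Theorem 4.** *For every Smooth GAM, CC and SHAP over continuous domains can be computed within $2^{-p}$ in time polynomial in $p$ and the input size.*

An exact answer on a grid is a rational number with $O(q)$ bits. Theorem 4 shows that asking for this many bits is not, by itself, the source of the hardness.

### 5.3 Explanations with yes/no answers are hard as well

**Theorem 5.**

*(a) Suppose a Smooth GAM has a bend $b$ at features 1 and 2, that $b_3$ is interior to a piece, and that $g_3'(b_3)\ne0$. Then FR over general discrete domains is coNP-complete. Deciding whether $\mathrm{Sh}_3(x)\neq0$ is NP-hard, so SHAP has no polynomial-time multiplicative approximation unless P = NP. For Smooth GAMs with two features, FR is in PTIME.*

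*(b) NC is NP-complete for $\mathrm{step}(1-x_1^2-x_2^2)$ on the full $q$-bit grid of $[-2,2]^2$.*

By comparison, a counterfactual that changes the fewest *features* can be found in polynomial time over these domains [2].

## 6 Proof Outline

### 6.1 Polynomial-time computations

On a grid, an algebraic halfspace can be replaced by a rational one of polynomial size. Barvinok's theorem then applies.

**Proposition 1.** *For a polyhedral model, CC, SHAP and FR over general discrete domains are in PTIME.*

If all two-dimensional coordinate slices of the boundary are straight, then the boundary is flat. This gives the case distinction.

**Proposition 2.** *A Smooth GAM is curved if it has a bend, and polyhedral otherwise. A regular semialgebraic model is curved or polyhedral.*

Theorem 2 follows from these propositions and Theorem 1. The #P upper bound holds because its models can be evaluated exactly in polynomial time.

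### 6.2 Intractable computations

Put $Q=2^q$ and magnify the plane by $Q$, so that the grid becomes $\mathbb Z^2$. The height of a point $Z=(X,Y)$ above the magnified arc is
$$D(Z)=Y-Q\varphi(X/Q).$$

The solutions of a congruence $u^2\equiv c\pmod{2M}$ are the lattice points on a parabola. Manders and Adleman showed that finding a solution in a given range is NP-hard [8]. Our main step locates any such parabola inside the one arc that the model provides.

**Proposition 3 (Embedding).** *Let $\varphi$ be a curved arc with $\varphi''>0$, and let $t_*$ be an interior point of $I$ where the slope is rational. Let $\mathbf e=(e_1,e_2)$ be the primitive integer vector of that slope with $e_1>0$.*

*Given a sufficiently large integer $M$ and a rational $\gamma\in[-1,1]$, one can compute in polynomial time $q=\Theta(\log M)$, a point $Z_0\in\mathbb Z^2$, and a vector $\mathbf v=(s,r)\in\mathbb Z^2$ with $se_2-re_1=1$ and $s>4Me_1$, such that the following holds. For all real $u,w\in[-M,M]$, the point $Z=Z_0+u\mathbf v+w\mathbf e$ satisfies $\|Z/Q-(t_*,\varphi(t_*))\|\le1/M$ and*
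$$\Big|\,sD(Z)-\Big(w-\gamma-\frac{u^2}{2M}\Big)\Big|\le M^{-4}.\tag{1}$$

Since $\mathbf v,\mathbf e$ form a basis of $\mathbb Z^2$, the integer pairs $(u,w)$ correspond exactly to grid points.

The proof must tune three quantities to exponential accuracy: the curvature of the parabola and the two coordinates of its vertex. The model offers no parameter to adjust. We slide along the arc through a family of rational tangent directions indexed by an integer $m$. The three quantities turn out to be governed by $F''(m)$, $F'(m)$ and $F(m)$ for a single function $F$. If $F''$ is slightly above an integer, then $F'$ and $F$ can be made to drift modulo 1 at widely separated speeds, and can be set one after the other.

Combining the embedding with quadratic congruences gives Theorem 1 and the following arithmetic statement.

**Proposition 4.** *Fix a curved arc $\varphi$. The input is $q$ in unary and integers $X_1\le X_2$ in $2^qI$.*

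*(a) Computing $\sum_{X=X_1}^{X_2}\lfloor2^q\varphi(X/2^q)\rfloor$ is #P-hard.*

*(b) Given also $h$ in unary, it is NP-hard to decide whether $2^q\varphi(X/2^q)$ is within $2^{-h}$ of an integer for some integer $X\in[X_1,X_2]$.*

## 7 Practical Implications

1. **Choosing a domain.** Discretization is suggested in [2] as a route to tractability. For a fixed spline model, a coarse grid permits enumeration and the continuous domain permits fast integration. Exact counting on a fine grid has neither advantage.
2. **Choosing components.** If exact answers on a fine grid are required, piecewise linear components remove the obstruction.
3. **Computer arithmetic.** Correctly rounded libraries rely on searches for arguments whose function values lie very close to a machine number. This is the Table Maker's Dilemma [9], and the standard search algorithms are exponential in the precision [9, 10]. By Proposition 4(b), searching a given interval is NP-hard for each of $\exp$, $\log$, $\sin$, $\sqrt t$ and $1/t$.
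4. **Lattice sums.** By Proposition 4(a), the partial sums of $\lfloor X^2/2^q\rfloor$, $\lfloor4^q/X\rfloor$ and $\lfloor\sqrt{4^q-X^2}\rfloor$ over $X$ are each #P-complete.

## 8 Related Work

The comparison of models by the complexity of their explanations is due to Barceló et al. [3]. For additive models, [2] was followed by work on sufficient explanations of NAMs [11] and of NAMs with interactions [12]. In these papers and in the SHAP results of [4], the model is part of the input. We know of no earlier dichotomy for individual models.

The closest hardness result is that of Manders and Adleman [8], and Lemma 2 below is a counting version of their reduction. Related hardness results are known for nonlinear integer programming in fixed dimension [13, 14]. In those results the coefficients of the curve carry the instance. Here the curve is arbitrary and fixed, and its magnification is a power of two.

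Viewing an arc in a lattice basis adapted to a rational tangent is classical in lattice point theory [15], and related rescalings underlie Elkies's search for rational points near curves [16]. Elkies and McMullen [17] proved equidistribution for a related family of affine lattices. The motion of $(F',F)$ modulo 1 is the familiar skew shift. Proposition 3 adds a deterministic polynomial-time procedure that reaches a prescribed, exponentially small target on every curved arc. Theorem 4 uses standard numerical tools. See [18] for high-precision volumes of general semialgebraic sets.

## 9 Limitations and Future Work

Our lower bounds concern exact answers and multiplicative approximation. Sampling still estimates CC and SHAP within an additive $\varepsilon$ in time polynomial in $1/\varepsilon$. The results are also asymptotic in $q$ and give no concrete bound for 32-bit or 64-bit inputs.

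For non-algebraic models we prove only the hardness half of the dichotomy, and for FR and NC we give no full classification. A gap remains between the ETH bound and enumeration in time $2^{O(q)}$. Finally, our method needs to isolate an arc, so it does not settle the complexity of counting lattice points in a whole centered disc.

## 10 Conclusion

Hard explanation problems do not require many features, deep components or adversarial weights. On $q$-bit inputs, and unless FP = #P, a fixed spline GAM has tractable completion counts and SHAP values exactly when its decision boundary is polyhedral.

## References

1. T. Hastie, R. Tibshirani. *Generalized Additive Models.* Chapman & Hall, 1990.
2. S. Bassan, M. Moshkovitz, G. Katz. Additive models explained: A computational complexity approach. NeurIPS, 2025.
3. P. Barceló, M. Monet, J. Pérez, B. Subercaseaux. Model interpretability through the lens of computational complexity. NeurIPS, 2020.
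4. G. Van den Broeck, A. Lykov, M. Schleich, D. Suciu. On the tractability of SHAP explanations. *JAIR* 74, 2022.
5. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS* 63, 2001.
6. A. Barvinok. A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. *Math. Oper. Res.* 19, 1994.
7. S. Wachter, B. Mittelstadt, C. Russell. Counterfactual explanations without opening the black box. *Harvard J. Law & Tech.* 31, 2018.
8. K. Manders, L. Adleman. NP-complete decision problems for binary quadratics. *JCSS* 16, 1978.
9. V. Lefèvre, J.-M. Muller, A. Tisserand. Toward correctly rounded transcendentals. *IEEE Trans. Comput.* 47, 1998.
10. D. Stehlé, V. Lefèvre, P. Zimmermann. Searching worst cases of a one-variable function using lattice reduction. *IEEE Trans. Comput.* 54, 2005.
11. S. Bassan, Y. Y. Elboher, T. Ladner, V. Şahin, J. Kretinsky, M. Althoff, G. Katz. Provably explaining neural additive models. ICLR, 2026. arXiv:2602.17530.
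12. I. Refaeli, Y. Y. Elboher, G. Katz, S. Bassan. Do feature interactions break explainability? Provable explanations for any-order neural additive models. arXiv:2611.11224, 2026.
13. J. De Loera, R. Hemmecke, M. Köppe, R. Weismantel. Integer polynomial optimization in fixed dimension. *Math. Oper. Res.* 31, 2006.
14. R. Hildebrand, A. Göß. Complexity of integer programming in reverse convex sets via boundary hyperplane cover. arXiv preprint, 2024.
15. M. N. Huxley. *Area, Lattice Points, and Exponential Sums.* Oxford, 1996.
16. N. Elkies. Rational points near curves and small nonzero $|x^3-y^2|$ via lattice reduction. ANTS, 2000.
17. N. Elkies, C. McMullen. Gaps in $\sqrt n$ mod 1 and ergodic theory. *Duke Math. J.* 123, 2004.
18. P. Lairez, M. Mezzarobba, M. Safey El Din. Computing the volume of compact semi-algebraic sets. ISSAC, 2019.
19. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

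# Appendix

## A Proof of Proposition 1 and Theorem 3

**Proposition 1.** Let $\ell$ be one of the affine forms defining $f$, scaled so that its coefficients are algebraic integers. At a grid point $z$, the number $2^q\ell(z)$ is an algebraic integer in a fixed number field, and all its conjugates are $O(2^q)$. A nonzero algebraic integer has norm at least 1 in absolute value. Hence $\ell(z)=0$ or $|\ell(z)|\ge\tau:=2^{-C(q+1)}$, for a constant $C$.

Compute a rational form $\tilde\ell$ with $|\tilde\ell-\ell|\le\tau/4$ on $\Omega$. On the grid, the conditions $\ell>0$, $\ell=0$ and $\ell<0$ are equivalent to $\tilde\ell\ge\tau/2$, $|\tilde\ell|\le\tau/4$ and $\tilde\ell\le-\tau/2$, respectively. After rescaling the axes, the grid points with a given sign pattern are therefore the integer points of a rational polytope.

There are constantly many patterns, so Barvinok's theorem gives each of the $2^n$ values $V(S)$. These determine CC and SHAP. For FR, count in dimension $n+1$ the pairs of points that differ only in feature $i$ and have different labels. ∎

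**Theorem 3.** An EBM component has at most one breakpoint per split node. A univariate ReLU network with $d$ hidden layers of width at most $W$ has at most $(W+1)^d$ linear pieces. For fixed $d$, they can be computed layer by layer in polynomial time. For fixed $n$, the domain thus splits into polynomially many boxes on which $g$ is affine, and we apply Barvinok's theorem as above. The hardness statement is Theorem 1 for $\mathrm{step}(x_2-x_1^2)$. ∎

## B Proof of Proposition 2

**Lemma 1.** *Suppose $f=\mathrm{step}(G)$ near an interior point $b$ of $\Omega$, where $G$ is $C^3$ and efficiently computable. If at $b$ we have $G=0$, $\partial_jG\ne0$ and*
$$H:=\partial_{ii}G\,(\partial_jG)^2-2\,\partial_{ij}G\,\partial_iG\,\partial_jG+\partial_{jj}G\,(\partial_iG)^2\ne0,$$
*then $f$ is curved.*

*Proof.* By the implicit function theorem, the zero set near $b$ is a $C^3$ graph over the coordinates other than $j$, and $G$ changes sign across it. Fix the coordinates outside $\{i,j\}$ to dyadic values close to those of $b$. The resulting slice is a graph $x_j=\varphi(x_i)$ with $\varphi''=-H/(\partial_jG)^3\neq0$. Since $|\partial_jG|$ is bounded away from zero, bisection with approximate evaluations of $G$ computes $\varphi$ efficiently. ∎

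**Smooth GAMs with a bend.** Here $H=g_i''(g_j')^2+g_j''(g_i')^2\neq0$. Move each remaining coordinate to a nearby dyadic point in the interior of its piece. This changes $g$ arbitrarily little, and a small change of $b_j$ restores $g=0$. Lemma 1 now applies.

**Smooth GAMs without a bend.** Cut each axis at the endpoints of the pieces and at the real critical points of the nonconstant pieces. This partitions $\Omega$ into cells, each a product of points and open intervals with algebraic endpoints. In a given cell, call $i$ *active* if its factor is an open interval on which $g_i'\ne0$. The other components are constant on the cell, so we ignore their coordinates.

If there is no active coordinate, or $g$ has no zero in the cell, then $f$ is constant there. With one active coordinate, $f$ is a threshold at an algebraic number.

Otherwise, use the values $y_i=g_i(x_i)$ as coordinates. They range over an open box, and the zero set $\mathcal Z$ of $g$ becomes a hyperplane section of that box. So $\mathcal Z$ is a connected smooth hypersurface. Put
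$$\rho_i=\frac{g_i''}{(g_i')^2}=\frac{d\log|g_i'|}{dy_i}.$$
As there is no bend, $\rho_i+\rho_j=0$ on $\mathcal Z$ for all active $i\neq j$.

- With exactly two active coordinates, $dy_j=-dy_i$ along $\mathcal Z$. Hence $d\log|g_i'/g_j'|=(\rho_i+\rho_j)\,dy_i=0$.
- With three or more, the pairwise equations force every $\rho_i$ to vanish on $\mathcal Z$. Hence every $g_i'$ is constant on $\mathcal Z$.

In both cases the normal direction of $\mathcal Z$ in the original coordinates is constant, so $\mathcal Z$ lies in a hyperplane. This hyperplane has algebraic coefficients: $\mathcal Z$ contains an algebraic point, and the gradient there is a normal vector.

The polynomial $g$ vanishes on a relatively open subset of the hyperplane, hence on all of it. On either side, the rest of the cell is convex and contains no zero of $g$, so the label is constant. Thus $f$ is polyhedral.

**Regular semialgebraic models.** Let $K=f^{-1}(1)$. We use two standard facts [19]. First, outside a closed semialgebraic set $\Sigma$ of dimension at most $n-2$, the boundary $\partial K$ is an analytic hypersurface with finitely many connected components. Second, removing such a set $\Sigma$ leaves a connected open subset of $\mathbb R^n$ connected.

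Because $K$ is the closure of its interior, exactly one side of the hypersurface belongs locally to $K$. After renaming coordinates, $K$ is therefore locally $\{\pm(x_n-\psi(x_1,\dots,x_{n-1}))\ge0\}$ for an analytic $\psi$. At rational points, $\psi$ takes algebraic values and is efficiently computable by bisection.

Suppose the Hessian of every such $\psi$ vanishes. Then each component lies in a hyperplane with algebraic coefficients. In an open chamber of these finitely many hyperplanes, $\partial K$ is contained in $\Sigma$. So the chamber minus $\Sigma$ lies entirely inside or entirely outside $K$. Taking closures shows that $K$ is a union of closed chambers, and $f$ is polyhedral.

Otherwise some $\psi$ has a nonzero Hessian on an open set. Its graph over that set is not contained in the faces of $\Omega$, so we may work in the interior of $\Omega$. If $\partial_{ii}\psi\ne0$ somewhere, apply Lemma 1 to the pair $(i,n)$. If all $\partial_{ii}\psi$ vanish, then $\partial_{ij}\psi\ne0$ on a smaller open set for some $i\ne j$. There the zero sets of $\partial_i\psi$ and $\partial_j\psi$ are nowhere dense. At a point outside both, $|H|=2|\partial_{ij}\psi\,\partial_i\psi\,\partial_j\psi|\ne0$, and Lemma 1 applies to $(i,j)$. ∎

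## C Proof of Proposition 3

Since $\varphi'''$ is bounded, difference quotients compute $\varphi'$ and $\varphi''$ efficiently. Since $\varphi''$ is bounded away from zero, bisection computes $(\varphi')^{-1}$ efficiently. All real quantities below can therefore be approximated to polynomially many bits in polynomial time.

Let $E$ be the least power of two with $E\ge M^5$, and set
$$Q=E^{40},\qquad\lambda=E^{-3},\qquad\sigma=\Big(\frac{Q}{(M+\lambda)\,\varphi''(t_*)}\Big)^{1/3}.$$
For large $M$ we have $E^{13}\le\sigma\le E^{14}$.

**Step 1: a moving lattice basis.** Fix $\mathbf v_0=(s_0,r_0)\in\mathbb Z^2$ with $s_0e_2-r_0e_1=1$. For real $m$, let $\mathbf v=(s,r)=\mathbf v_0+m\mathbf e$. Then $se_2-re_1=1$, and
$$\frac rs=\frac{e_2}{e_1}-\frac1{e_1s},\qquad\frac{d}{dm}\,\frac rs=\frac1{s^2}.$$
For large $m$ there is a unique $t=t(m)\in I$ with $\varphi'(t)=r/s$. It satisfies $t=t_*+O(1/s)$ and $dt/dm=1/(s^2\varphi''(t))$. Define
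$$F(m)=Q\,\big(rt-s\varphi(t)\big).$$
Using $r-s\varphi'(t)=0$ and $e_2-e_1\varphi'(t)=1/s$, we obtain
$$F'(m)=Q\,\big(e_2t-e_1\varphi(t)\big),\qquad F''(m)=\frac{Q}{s^3\varphi''(t)}.\tag{2}$$
Substitution shows that the point of tangency on the magnified arc is
$$Z_*:=(Qt,\,Q\varphi(t))=F'(m)\,\mathbf v-F(m)\,\mathbf e.\tag{3}$$

**Step 2: setting the curvature.** Compute an integer $m_0$ with $|s(m_0)-\sigma|\le e_1$. For $m\in[m_0,m_0+4E^3]$ we have $s=\sigma(1+O(E^{-10}))$ and $t=t_*+O(E^{-13})$. In particular, $s>4Me_1$. As $\varphi''$ is Lipschitz,
$$\frac{Q}{s^3\varphi''(\tilde t)}=(M+\lambda)\big(1+O(E^{-10})\big)\quad\text{whenever }\tilde t=t_*+O(E^{-13}).\tag{4}$$
By (2), $F''=M+\lambda+O(E^{-9})$ on this whole range of $m$.

**Step 3: setting the vertex.** Compute a rational $G_0$ within $E^{-6}$ of $F(m_0)$, and a rational $G_1\in(-1,0]$ within $E^{-6}$ of $F'(m_0)$ modulo 1. Let
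$$G(j)=G_0+G_1j+\lambda j^2/2.$$
For even integers $j\in[0,4E^3]$, both $Mj$ and $Mj^2/2$ are integers. Taylor's theorem thus gives, modulo 1,
$$F(m_0+j)\equiv G(j)+O(E^{-3}),\qquad F'(m_0+j)\equiv G'(j)+O(E^{-6}).\tag{5}$$

Let $j_1$ be the least even $j\ge0$ with $G'(j)\ge1/E$. Then $j_1\le3E^3$ and $G'(j_1)<1/E+2\lambda$. Hence
$$1/E\le G'\le2/E\quad\text{on }[j_1,j_1+E].$$
Across this interval, $G$ increases by at least 1. Between consecutive even integers it increases by at most $4/E$. Binary search therefore finds an even $j$ in the interval with $G(j)\equiv-\gamma+O(1/E)$ modulo 1.

Fix $m=m_0+j$. By (5), there are integers $\alpha,\beta$, computable by rounding, with
$$F'(m)=\alpha+O(1/E),\qquad-F(m)=\beta+\gamma+O(1/E).$$
Output $q=\log_2Q$, $\mathbf v=\mathbf v(m)$ and $Z_0=\alpha\mathbf v+\beta\mathbf e$.

**Step 4: the local picture.** Let $|u|,|w|\le M$. By (3),
$$Z=Z_0+u\mathbf v+w\mathbf e=Z_*+\hat u\,\mathbf v+\hat w\,\mathbf e,$$
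where $\hat u=u+O(1/E)$ and $\hat w=w-\gamma+O(1/E)$. Thus $\|Z-Z_*\|/Q=O(Ms/Q)=O(E^{-13})$, which gives the bound on the position of $Z/Q$.

The horizontal displacement from $Z_*$ is $\Delta=\hat us+\hat we_1$. Expanding $\varphi$ at $t$ gives, for some $\tilde t=t_*+O(E^{-13})$,
$$D(Z)=\hat ur+\hat we_2-\frac rs\Delta-\frac{\varphi''(\tilde t)}{2Q}\Delta^2=\frac{\hat w}s-\frac{\varphi''(\tilde t)}{2Q}\Delta^2 .$$
We have $\Delta/s=u+O(1/E)$, and (4) gives $s^3\varphi''(\tilde t)/Q=1/M+O(E^{-3})$. Therefore
$$sD(Z)=w-\gamma-\frac{u^2}{2M}+O(1/E).$$
Since $E\ge M^5$, the error is at most $M^{-4}$ for large $M$. ∎

## D Proof of Proposition 4, Theorem 1 and Corollary 1

We reduce from Subset Sum, which is NP-complete and whose counting version is #P-complete. An instance consists of positive integers $a_1,\dots,a_k$ with sum $A$, and a target $\tau\in[0,A]$. Let $N$ be its number of solutions.

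**Lemma 2** (after [8]). *One can compute in polynomial time integers $M$ and $c\in[0,2M)$, and a nonempty integer interval $J=[L,R]\subseteq[-3M/8,3M/8]$, such that $\log M=O(k\log(2kA))$ and*
$$N=\#\{u\in J:\ u^2\equiv c\pmod{2M}\}.$$
*Moreover, $M$ can be made larger than any given constant.*

*Proof.* Let $m_j$ be the least power of the $j$-th odd prime that is at least $16kA$, and put $M=\prod_jm_j$. Choose an integer $c_j$ coprime to $m_j$ with $|c_j-m_ja_j/(4A)|\le1$. This is possible because a prime cannot divide two consecutive integers. Put
$$\theta_j=c_jM/m_j,\qquad c=\Big(\sum_j\theta_j\Big)^2\bmod 2M .$$

For $\epsilon\in\{\pm1\}^k$, let $u_\epsilon=\sum_j\epsilon_j\theta_j$. Modulo $m_j$, the number $\theta_j$ is a unit, $u_\epsilon\equiv\epsilon_j\theta_j$, and $c\equiv\theta_j^2$. The square of a unit has exactly two square roots modulo an odd prime power. Hence the $u_\epsilon$ represent the $2^k$ distinct square roots of $c$ modulo $M$. They all have the parity of $\sum_j\theta_j$, so they are also square roots modulo $2M$. Furthermore,
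$$\Big|\frac{u_\epsilon}M-\frac{\epsilon\cdot a}{4A}\Big|\le\frac1{16A}.$$
In particular $|u_\epsilon|<M/2$, so these are the only roots in $(-M/2,M/2)$.

Let $J$ consist of the integers $u$ with $|u/M-(2\tau-A)/(4A)|\le1/(8A)$. Then $u_\epsilon\in J$ exactly when $\epsilon\cdot a=2\tau-A$, that is, when $\{j:\epsilon_j=1\}$ is a solution. To increase $M$, first multiply the weights and the target by a constant. ∎

Write $P(u)=(u^2-c)/(2M)$. Call a pair $(u,w)\in J\times\mathbb Z$ a *solution* if $w=P(u)$. There are $N$ solutions, and each has $|w|<M$. Every other pair in $J\times\mathbb Z$ has $|w-P(u)|\ge1/(2M)$.

Reflecting the second coordinate preserves the grid, so we may assume $\varphi''>0$. Since $\varphi'$ is continuous and strictly increasing, some interior point $t_*$ has rational slope. Apply Proposition 3 with a given $\gamma$, and use $(u,w)$ as coordinates on the plane.

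**Lemma 3.** *One can compute a box $B=[X_1,X_2]\times[Y_1,Y_2]$ with integer corners such that $B/Q$ lies within $O(1/M)$ of $(t_*,\varphi(t_*))$, and $B$ contains the magnified arc over $[X_1,X_2]$. Among the integer points with $X_1\le X\le X_2$:*

1. *those with $|w|\le M$ are exactly the integer pairs in $J\times[-M,M]$, and they lie in $B$;*
2. *those with $w>M$ have $sD>1$, and those with $w<-M$ have $sD<-1$.*

*Proof.* Let $X_0$ be the first coordinate of $Z_0$. Consider the vertical strip
$$L-\tfrac12\le(X-X_0)/s\le R+\tfrac12,$$
and let $X_1,X_2$ be its extreme integer abscissas. Let $\Pi$ be the parallelogram cut from the strip by $|w|\le M$. Round the vertical extent of $\Pi$ outward to obtain $[Y_1,Y_2]$.

We have $(X-X_0)/s=u+we_1/s$, and $|we_1/s|<1/4$ when $|w|\le M$. This proves item 1. It also shows that $|u|\le M$ on $\Pi$, so Proposition 3 applies throughout $\Pi$ and gives the location of $B$.

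By (1), $sD\ge M/2-2>1$ on the side $w=M$ of $\Pi$, and $sD\le-M+2<-1$ on the side $w=-M$. Both $w$ and $D$ increase upward along each vertical line. This proves item 2 and shows that the arc stays inside $\Pi$. ∎

**Counting.** Apply Lemma 3 twice, with
$$\gamma_\pm=-\frac c{2M}\pm\frac1{4M},$$
obtaining boxes $B_\pm$. At integer pairs, $|w-\gamma_\pm-u^2/(2M)|\ge1/(4M)>M^{-4}$. By (1) and Lemma 3, no integer point of $B_\pm$ lies on the arc. The number of integer points of $B_\pm$ below the arc is
$$\#\{Z\in B_\pm\cap\mathbb Z^2:\ w<-M\}\;+\;N_\pm,$$
where $N_\pm$ counts the integer pairs in $J\times[-M,M]$ with $w<P(u)\pm1/(4M)$. The first term counts points in a rational polygon, so it is computable in polynomial time. Finally,
$$N_+-N_-=N .$$
Thus $N$ can be recovered from the numbers of points below the arc in the two boxes.

**Proposition 4(a).** Each of these numbers equals $\sum_{X=X_1}^{X_2}(\lfloor Q\varphi(X/Q)\rfloor-Y_1+1)$. None of the values $Q\varphi(X/Q)$ involved is an integer, so the floor sums for $\varphi$ and $-\varphi$ determine each other. This covers the reflected case. ∎

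**Proposition 4(b).** Take $\gamma=-c/(2M)$. By (1) and Lemma 3, the integer points with $X_1\le X\le X_2$ satisfy
$$|sD|\le M^{-4}\ \text{ at solutions},\qquad|sD|\ge\frac1{4M}\ \text{ at all other points}.\tag{6}$$
Choose $h$ with $2^{-h}$ within a factor of two of $1/(sM^2)$. The answer is yes exactly when $N>0$. ∎

**Theorem 1.** For large $M$, the boxes $B_\pm/Q$ lie in the rectangle of Definition 1, and the fixed dyadic values lie on the $q$-bit grid. Use $B_\pm/Q$ as the domain of the two free features, and give the other features one-point domains.

Let $x$ be the grid point with $(u,w)=(L,-M)$. It lies below the arc, so its label is known. CC with $S=\emptyset$ returns the fraction of points below the arc. SHAP determines the same fraction, because $\sum_i\mathrm{Sh}_i(x)=f(x)-V(\emptyset)$. Either query therefore yields $N$.

Under ETH, the sparsification lemma [5] and the textbook reduction from 3-SAT rule out time $2^{o(k)}$ for Subset Sum with $k$ numbers of $O(k)$ bits each. On such instances our reduction has $q=O(\log M)=O(k^2)$. ∎

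**Corollary 1.** Let $0\le j\le Q$. At $x=(0,0,j/Q)$ the label is 1, and $V(\{3\})=C(j)/(Q+1)^2$, where
$$C(j)=\sum_{0\le X\le\sqrt{jQ}}\big(j+1+\lfloor-X^2/Q\rfloor\big).$$
Given an integer $T\in[Q/2,Q]$, take $j=\lceil T^2/Q\rceil$. Then $T^2\le jQ<T^2+Q<(T+1)^2$, so $C(j)$ determines $\sum_{0\le X\le T}\lfloor-X^2/Q\rfloor$. Differences of these sums are #P-hard by Proposition 4(a), applied to $\varphi(t)=-t^2$ on $[3/4,1]$.

For SHAP, consider $\mathrm{Sh}_3(0,0,j/Q)-\mathrm{Sh}_3(0,0,0)$. The terms $V(S)$ with $3\notin S$ cancel. The terms with $3\in S$ and $|S|\ge2$ have at most one free feature and are computed directly. What remains is $(C(j)-1)/(3(Q+1)^2)$. ∎

## E Proof of Theorem 4

Let $\nu$ be $p$ plus the input size. We have $V(S)=(\mu_1*\dots*\mu_n)([0,\infty))$, where $\mu_i$ is the law of the $i$-th component.

It suffices to approximate each $\mu_i$ in total variation, within $2^{-p}$ times a small constant, by a signed measure of polynomial description size made of rational atoms and a rational piecewise polynomial density. Indeed, a constant number of such measures can be convolved and integrated exactly in polynomial time, and the error grows by only a constant factor.

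Fixed features and constant pieces contribute exact rational atoms. Consider a nonconstant piece of degree $d$, and let $\mathcal C$ be the finite set of complex critical values of its polynomial. Each interval of monotonicity contributes the density $|\psi'|/(h_i-l_i)$, where $\psi$ is the inverse branch. The endpoints of the support are rational or belong to $\mathcal C$.

The preimage of the $\eta$-neighborhood of $\mathcal C$ has length $O(\eta^{1/d})$. We may therefore discard this neighborhood, with $\eta=2^{-C\nu}$ for a large constant $C$. Subdivide the rest geometrically into $O(\nu)$ rational intervals, such that the interval centered at $y$ has length at most $r_y=\min(1,\operatorname{dist}(y,\mathcal C))$.

The branch $\psi$ extends holomorphically to the disc of radius $r_y$ about $y$, and is bounded there by a constant. By Cauchy's estimates, its Taylor series and the series of $\psi'$ converge geometrically on the interval. So $O(\nu)$ terms give the required accuracy. Their coefficients are computed to polynomially many bits by root approximation and power series reversion. ∎

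## F Proof of Theorem 5

**Part (a).** Two grid points that differ only in the given feature and have different labels certify non-redundancy, so FR is in coNP.

For hardness, perturb the bend as in Appendix B so that $b_3,\dots,b_n$ are dyadic, keeping $g_3'(b_3)\neq0$. Let $\varphi$ be the arc in that slice. Apply Lemma 3 with $\gamma=-c/(2M)$, and use $B/Q$ as the domain of features 1 and 2. Since $g_2'\ne0$ near the arc, on $B$ we have
$$|g(X/Q,Y/Q,b_3,\dots,b_n)|=|g_2(Y/Q)-g_2(\varphi(X/Q))|=\Theta(|D|/Q).$$
By (6), this is $O(1/(sQM^4))$ at solutions and $\Omega(1/(sQM))$ at all other grid points.

Choose $h$ with $2^{-h}$ within a factor of two of $1/(sQM^2)$. Let $\mathcal X_3=\{b_3-2^{-h},b_3,b_3+2^{-h}\}$, and fix the remaining features. The two moves of feature 3 away from $b_3$ change the score by $\Theta(2^{-h})$, in opposite directions. For large $M$, feature 3 can therefore change the label at every solution and nowhere else. So it is redundant exactly when $N=0$.

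Take an instance $x$ whose third coordinate maximizes $g_3$ on $\mathcal X_3$. Every marginal contribution of feature 3 is then nonnegative. All of them vanish if $N=0$, and the one for $S=\emptyset$ is positive if $N>0$. Hence $\mathrm{Sh}_3(x)\ne0$ exactly when $N>0$.

Now let $n=2$. The minimum and maximum of $g_1$ on $\mathcal X_1$ are attained at grid points next to endpoints or critical points, so they are computable in polynomial time. Feature 1 is non-redundant exactly when some $z\in\mathcal X_2$ satisfies
$$-\max g_1\le g_2(z)<-\min g_1.$$
Binary search on each monotone part of $g_2$ decides this. Feature 2 is symmetric. ∎

**Part (b).** Membership in NP is clear. For hardness, we choose a ball around the instance that leaves the unit disc in a thin crescent, whose grid points are exactly the solutions.

Apply Proposition 3 with $\varphi(t)=-\sqrt{1-t^2}$, $t_*=0$ and $\gamma=-c/(2M)+2M^{-4}$. Here $\mathbf e=(1,0)$ and $\mathbf v=(s,-1)$. Call $\{|u|,|w|\le M\}$ the *window*, and put
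$$\zeta=P(u)-w,\qquad H(Z)=\frac{s\,(\|Z\|^2-Q^2)}{2Q}.$$
In the window, $\|Z\|^2-Q^2=D(Z)\,(Y+Q\varphi(X/Q))$, and the second factor is $-2Q(1+O(1/M))$. By (1),
$$H=(1+O(1/M))\,(\zeta+\vartheta M^{-4})\quad\text{for some }\vartheta\in[1,3].\tag{7}$$

Define
$$\omega(u)=\frac{(u-L+\frac12)(R+\frac12-u)}{2M},\qquad\ell=\zeta+\omega(u).$$
For large $M$ we have $\omega\le M/13$ everywhere, and $\omega\ge1/(8M)$ on $[L,R]$. The quadratic terms of $\ell$ cancel. Consequently $8M\ell$ is an affine function of $Z$ with integer coefficients, and $\|\nabla_Z\ell\|\le2s$.

Let $K=\lceil Q/(8M^3s)\rceil$ and $\varepsilon=8MKs/Q$, so that $M^{-2}\le\varepsilon\le2M^{-2}$. The inequality $H\le\varepsilon\ell$ reads $\|Z\|^2-Q^2\le2K\cdot8M\ell(Z)$. Completing the square turns it into
$$\|Z-W\|^2\le d_0,\qquad W=8MK\,\nabla_Z\ell\in\mathbb Z^2,$$
for a computable integer $d_0$. Moreover $\|W\|\le2\varepsilon Q<Q$, so $x=W/Q$ has label 1. The counterfactuals within squared distance $d=d_0/Q^2$ of $x$ correspond to the integer points of $Q\Omega$ in
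$$\Lambda=\{Z:\ 0<H(Z)\le\varepsilon\ell(Z)\}.$$

First consider a real point with $u\in[L,R]$ and $w=P(u)$. By (7), $0<H\le4M^{-4}$ there, while $\varepsilon\ell\ge M^{-3}/8$. So all such points, including every solution, belong to $\Lambda$.

Conversely, take a point of $\Lambda$ in the window. From $H>0$ and (7) we get $\zeta>-3M^{-4}$ and $H\ge\zeta/2$. Hence $\zeta/2\le\varepsilon(\zeta+\omega)$, which gives $\zeta\le3\varepsilon\omega$ whenever $\zeta>0$. If $\omega\le0$, then $\ell>0$ would force $\zeta>0$, contradicting this bound. So $\omega>0$, and $\zeta\le3\varepsilon\omega\le6/(13M)$. We conclude that
$$L-\tfrac12<u<R+\tfrac12,\qquad|P(u)-w|<\frac1{2M}.\tag{8}$$

By (8), $\Lambda$ avoids the boundary of the window. It meets the window, and it is connected, being the set difference of two discs. Therefore $\Lambda$ lies entirely inside the window, which lies inside $Q\Omega$. By (8) again, its integer points are exactly the solutions. The NC instance is thus a yes-instance if and only if $N>0$. ∎
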